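\documentclass[a4paper,11pt]{article}

\usepackage{amssymb,amsmath,amsthm}

\def\pp{{\mathbf p}}
\def\cc{{\mathbf c}}
\def\MM{{\cal M}}
\def\OB{\textsc{overbook}}
\def\EN{\textsc{enlarge}}
\def\TO{\textsc{total}}
\newtheorem{thm}{Theorem}
\newtheorem{lema}{Lemma}
\newtheorem{df}{Definition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{ex}{Example}

\begin{document}

\title{\bf Sharp capacity thresholds for stable matchings of teachers to schools with three subjects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Teachers Assignment Problem every teacher has two subjects and every school has a capacity for each subject. With just three subjects, deciding whether a stable matching exists is NP-complete. A constant number of extra posts per school and subject always restores stability, but this fact does not come with an efficient algorithm. We determine how much extra capacity an efficient algorithm needs when there are three subjects. Suppose that each school has a single ranking and that blocking is judged against the original capacities. Then a strategy-proof polynomial-time mechanism avoids all blocking pairs and exceeds each capacity by at most one half, rounded up. For every smaller fixed fraction the problem is PPAD-hard, even if each teacher lists at most two schools. If the matching must instead be stable for the increased capacities, then it suffices to add to each subject at most the middle one of the school's three capacities, and every smaller fixed multiple of this amount is PPAD-hard. This second threshold also holds for subject-specific rankings. Finally, we allow any number of subjects and let each application name up to $r\ge2$ of them, depending on the school. In that model the threshold factor for a school's total capacity is exactly $r$.
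\end{abstract}

\section{Introduction}

Centralized schemes for placing students and graduates usually aim at an outcome that is stable in the sense of Gale and Shapley \cite{GS62}. If the only constraint of a school is its number of places, then such an outcome exists and is easy to compute. Both guarantees may be lost once an applicant occupies places of several kinds at the same time.

Teachers provide a basic example, since in many countries they are trained and employed in a pair of subjects. Cechl\'arov\'a, Fleiner, Manlove and McBride \cite{CFMM} modelled their market as the Teachers Assignment Problem ({\sc tap}), together with a variant ({\sc tap-ss}) in which schools rank applicants separately in each subject. They showed that three subjects suffice to make the existence of a stable matching NP-complete in both models, and that the minimum number of blocking pairs is very hard to approximate. Their algorithms for {\sc tap} require a master list on one side of the market. This leaves open what an organizer can guarantee for arbitrary preferences.

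The usual remedy is to adjust capacities. Nguyen and Vohra \cite{NV18} proved that a change of at most two places per hospital restores stability in markets with couples, and Wu, Xu and Bir\'o \cite{WXB26} recently reduced this to one. Constant bounds are also known for multidimensional constraints \cite{NNT21} and common quotas \cite{Cs25}, as long as each application touches a bounded number of constraints. These results do not supply polynomial-time algorithms. Indeed, Cs\'aji \cite{Cs26} showed that with couples the search problem is PPAD-hard for every fixed additive allowance, by scaling gadgets until the allowance is small compared with the capacities. Efficient algorithms with a bounded violation are known for a single constraint on sizes or wages \cite{DGI06,KI17} and for couples with restricted preferences \cite{CMMT24}. To our knowledge, the point at which extra capacity makes the problem tractable has not been located for any model with overlapping quotas.

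We locate it for the three-subject markets of \cite{CFMM}. Extra posts can be used in two ways. Under \emph{overbooking}, a school may employ more teachers than it advertised, but a rejected applicant has a claim only to the advertised posts. Under \emph{enlargement}, the capacities themselves are raised, and the outcome must be a stable matching of the new instance. The two thresholds turn out to be different. Below each of them, solutions with at most six extra posts per school and subject still exist, so the obstacle is purely computational.

Section \ref{s_def} gives the definitions and this existence statement. In Section \ref{s_alg} we show for {\sc tap} that overbooking by one half lets us replace a school's three overlapping quotas by a single matroid, which yields a strategy-proof mechanism. We also show, for both {\sc tap} and {\sc tap-ss}, that enlarging each subject by at most the school's middle capacity suffices. Section \ref{s_hard} contains the main result: for either problem, every smaller fixed proportion leads to PPAD-completeness. The proof rests on a network of schools that turns a few rejections into many, however the extra posts are used, and that works all the way up to the algorithmic bounds. Section \ref{s_master} extends the hardness to subject-specific master lists. Section \ref{s_most} derives a tight two-thirds guarantee for matchings that use no extra posts. Section \ref{s_flex} treats any number of subjects in a wider model, where each application names up to $r$ subjects, and shows that the threshold factor for total capacity is $r$. Section \ref{s_concl} lists the cases that remain open.

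\section{Preliminary definitions and observations}\label{s_def}

We follow the notation of \cite{CFMM}. There are sets $A$ of applicants, $S$ of schools and $P$ of subjects. Applicant $a$ has a \emph{type} $\pp(a)$, which is a pair of distinct subjects, and a strict preference list of acceptable schools. School $s$ has a non-negative integer \emph{partial capacity} $c_p(s)$ for each subject $p$. In {\sc tap-ss}, each school strictly ranks, for each subject, those of its applicants who have that subject. In {\sc tap}, all rankings of a school are restrictions of one linear order. When there are three subjects we call them $F$, $I$ and $M$, so that the types are $FI$, $FM$ and $IM$.

We shall also use a wider model, $r$-{\sc flex}, in which every acceptable pair $(a,s)$ comes with its own non-empty set $\pp(a,s)$ of at most $r$ subjects. We say that $a$ \emph{names} these subjects at $s$. Rankings may be subject-specific. Thus {\sc tap-ss} is the case of $2$-{\sc flex} with $\pp(a,s)=\pp(a)$. The definitions and lemmata of this section apply to all three models.

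An \emph{assignment} $\MM$ gives each applicant at most one acceptable school. We write $\MM(s)$ for the set of assignees of $s$, and $\MM_p(s)$ for those who have subject $p$ there. The number $|\MM_p(s)|$ is the \emph{load} of $p$ at $s$, and
$$e_p(s)=\max\{0,|\MM_p(s)|-c_p(s)\}$$
is its \emph{excess}. A \emph{matching} is an assignment with no excess. School $s$ \emph{rejects} $a$ in $\MM$ if $s$ is acceptable to $a$, and $a$ is unassigned or prefers $s$ to her school.

\begin{df}\label{d_block}
A pair $(a,s)$ \emph{blocks} an assignment $\MM$ if $s$ rejects $a$ and, for every $p\in\pp(a,s)$, fewer than $c_p(s)$ members of $\MM_p(s)$ are ranked above $a$ in subject $p$. An assignment without a blocking pair is \emph{unblocked}. An unblocked matching is \emph{stable}.
\end{df}

For a matching, the condition says that each subject of $a$ has a vacancy or an assignee ranked below $a$. Distinguishing the number of subjects with a vacancy, and whether the two worse assignees coincide, gives cases $(i)$--$(iv)$ of Definitions 1 and 2 in \cite{CFMM}. So our stable matchings are exactly theirs.

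\begin{df}
An assignment is \emph{stable after enlargement} if it is a stable matching for some capacities $\cc'\ge\cc$.
\end{df}

We say that subject $p\in\pp(a,s)$ \emph{closes} $s$ to $a$ if $|\MM_p(s)|\ge c_p(s)$ and every member of $\MM_p(s)$ is ranked above $a$ in $p$.

\begin{lema}\label{l_close}
An assignment is stable after enlargement if and only if, whenever $s$ rejects $a$, some subject closes $s$ to $a$. In that case it is stable for the capacities $c_p(s)+e_p(s)$, and it is unblocked for $\cc$.
\end{lema}
\begin{proof}
Let $\MM$ be stable for $\cc'\ge\cc$, and let $s$ reject $a$. In some subject $p\in\pp(a,s)$ at least $c'_p(s)$ assignees are ranked above $a$. These are all the members of $\MM_p(s)$, so $p$ closes $s$ to $a$. Conversely, if $p$ closes $s$ to $a$, then $c_p(s)+e_p(s)$ members of $\MM_p(s)$ are ranked above $a$. This gives the remaining claims.
\end{proof}

\begin{ex}
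A single school has capacities $4,4,20$ in $F,I,M$. It ranks five applicants of type $FI$ first, followed by one of type $FM$ and one of type $IM$. Employing everybody except the fifth applicant gives an unblocked assignment. It is not stable after enlargement, since the fifth applicant could replace the last two.
\end{ex}

The next lemma uses the method of \cite{NV18,NNT21,Cs25}. We include a proof because we need capacities that only increase, as well as membership in PPAD. The constant is not optimized.

We use Scarf's lemma \cite{Sc67} in the following form \cite{BF16}. Suppose that each vertex $v$ of a hypergraph has a positive integer capacity $d(v)$ and a strict order on its edges. Then there are weights $x_e\ge0$ with $\sum_{e\ni v}x_e\le d(v)$ for all $v$, such that every edge $e$ is \emph{dominated} at some $v\in e$. This means that the inequality for $v$ is tight and all edges that $v$ ranks below $e$ have weight zero. Finding such weights is in PPAD \cite{KPRST13}.

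\begin{lema}\label{l_exist}
Every instance of $r$-{\sc flex} has an assignment that is stable after enlargement and has all excesses at most $4r-2$. Finding one is in PPAD. For {\sc tap} and {\sc tap-ss} the bound is $6$.
\end{lema}
\begin{proof}
Take a vertex of capacity $1$ for each applicant, and a vertex $(s,p)$ of capacity $c_p(s)+2r-1$ for each school and subject. An acceptable pair $(a,s)$ is the edge consisting of $a$ and all $(s,p)$ with $p\in\pp(a,s)$. Let $x$ be given by Scarf's lemma. Add a slack variable for each applicant, representing unemployment, so that her variables sum to $1$.

Suppose that $m>0$ variables are fractional. At most $m/2$ applicants have a fractional variable, and fewer than $m/2$ vertices $(s,p)$ have more than $2r$ fractional variables. Hence some non-zero change of the fractional variables preserves the sums at all these vertices. Move in this direction until another variable becomes $0$ or $1$, and repeat. This gives an assignment $\MM$ in polynomial time.

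The sum at $(s,p)$ stays fixed until at most $2r$ of its variables are fractional, so it changes by less than $2r$ in total. The final load is therefore at most $c_p(s)+4r-2$, and it is at least $c_p(s)$ if $(s,p)$ was tight in $x$. Variables that were zero remain zero. Thus, if $s$ rejects $a$, then $x$ gave positive weight to a worse school of $a$ or to her slack variable. So the edge $(a,s)$ was not dominated at $a$. It was dominated at some $(s,p)$, and $p$ closes $s$ to $a$.
\end{proof}

For an instance with three subjects, let $\mu(s)$ be the middle one of the three partial capacities of $s$. For a fixed rational $\beta\ge0$ we study two search problems.
\begin{itemize}\itemsep0pt
\item $\OB(\beta)$: find an unblocked assignment with $e_p(s)\le\max\{\lceil\beta c_p(s)\rceil,6\}$ for all $s$ and $p$.
\item $\EN(\beta)$: find an assignment that is stable after enlargement, with $e_p(s)\le\max\{\lceil\beta\mu(s)\rceil,6\}$ for all $s$ and $p$.
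\end{itemize}
By Lemmata \ref{l_close} and \ref{l_exist}, both problems always have a solution and belong to PPAD. This is the only purpose of the constant $6$; our algorithms do not use it.

\section{Polynomial-time algorithms}\label{s_alg}

Deferred acceptance fails for {\sc tap} because a new proposal can make a school want an applicant whom it has already turned away. The following example shows how extra posts can prevent this.

\begin{ex}
A school with capacities $4,4,20$ in $F,I,M$ ranks four applicants of type $IM$ first, then four of type $FI$, then four of type $FM$. If only the last two groups apply, it takes the $FI$ group. If the $IM$ group now arrives, it drops the $FI$ group and wants the $FM$ group back.

Suppose instead that the school admits at most four applicants of each type, six in each of $F$ and $I$, and eight in total. It first takes four $FI$ and two $FM$ applicants. After the arrival it has four $IM$, two $FI$ and the same two $FM$ applicants. Both outcomes are unblocked, and nobody is recalled.
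\end{ex}

A mechanism is \emph{strategy-proof} if no applicant can obtain a better outcome by misreporting her preference list.

\begin{thm}\label{t_half}
For {\sc tap} with three subjects, a strategy-proof polynomial-time mechanism finds an unblocked assignment with
$$e_p(s)\le\Big\lceil\tfrac12\min_{q\in P}c_q(s)\Big\rceil\qquad\mbox{for all $s$ and $p$.}$$
In particular, $\OB(\beta)$ is solvable in polynomial time for {\sc tap} when $\beta\ge1/2$.
\end{thm}
\begin{proof}
Fix a school and number its subjects so that $c_1\le c_2\le c_3$. Put
$$h=\lceil c_1/2\rceil,\qquad T=c_1+c_2,\qquad g_p=\min\{c_p+h,T\}.$$
Since $h\le c_1$, we have $g_1=c_1+h$ and $g_2=c_2+h\le g_3$. Define a function $f$ on sets of types as follows. It is $0$ on the empty set, $\min\{c_p,c_q\}$ on the single type $\{p,q\}$, $g_p$ on the two types that contain $p$, and $T$ on the set of all three types.

The function $f$ is non-decreasing. On a ground set of size three, submodularity amounts to six inequalities, which here read
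$$g_1\le2c_1,\qquad g_2\le c_1+c_2,\qquad g_3\le c_1+c_2,$$
$$g_1+g_2\ge T+c_1,\qquad g_1+g_3\ge T+c_1,\qquad g_2+g_3\ge T+c_2.$$
The first three are immediate. The last three follow from $2h\ge c_1$ and $g_3\ge g_2$.

Call a set of applicants \emph{independent} if, for every set $\Theta$ of types, at most $f(\Theta)$ of its members have their type in $\Theta$. The map that sends a set of applicants to the $f$-value of its set of types is integral, non-decreasing and submodular. Hence the independent sets form a matroid \cite{Ed70}.

We run deferred acceptance with these matroids, as in Fleiner \cite{Fl03}. An unassigned applicant proposes to the next school on her list, and the school holds her. If the held set becomes dependent, the school dismisses the worst member of its unique circuit. This process stops after polynomially many steps with an assignment $\MM$. Each $\MM(s)$ is independent, so the load of $p$ is at most $g_p\le c_p+h$.

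We show that $\MM$ is unblocked. A dismissed applicant is spanned by better applicants who remain. So, for any initial segment of a school's ranking, the span of the applicants held from that segment never shrinks. Let $s$ reject $a$ in $\MM$, and let $X$ be the set of members of $\MM(s)$ ranked above $a$. Since $s$ dismissed $a$ at some time, $X\cup\{a\}$ is dependent. Thus there is a set $\Theta$ containing the type of $a$ such that exactly $f(\Theta)$ members of $X$ have their type in $\Theta$. There are three cases.
\begin{itemize}\itemsep0pt
\item If $|\Theta|=1$, then $X$ fills the smaller of the two partial capacities that $a$ needs.
\item If $\Theta$ consists of the two types containing $p$ and $f(\Theta)=c_p+h$, then $p\in\pp(a)$, and at least $c_p$ members of $X$ have subject $p$.
\item Otherwise $f(\Theta)=T$, so $|X|=c_1+c_2$. At most $c_2$ members of $X$ have type $\{2,3\}$, so at least $c_1$ have subject $1$. At most $c_1$ have type $\{1,3\}$, so at least $c_2$ have subject $2$. The type of $a$ contains $1$ or $2$.
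\end{itemize}
In no case does $(a,s)$ block $\MM$.

Finally, each school always holds the greedy basis of the set of its proposers. Greedy choice in a matroid is substitutable: an applicant who is not chosen from a set is not chosen from any superset. The number chosen is the rank, which is non-decreasing. Under these two conditions applicant-proposing deferred acceptance is strategy-proof \cite{HM05}.
\end{proof}

For enlargement we let the schools make the offers, by lowering cutoffs one step at a time. Procedures of this kind are standard (see, e.g., \cite{ABB24}). What we need is a bound on the number of applicants employed.

For each school $s$, fix a set $Q(s)$ of subjects that meets $\pp(a,s)$ for every applicant $a$ who lists $s$. For each $p\in Q(s)$, the pair $(s,p)$ maintains a set of \emph{approved} applicants. Applicant $a$ is \emph{eligible} at an acceptable school $s$ if she is approved by $(s,p)$ for all $p\in\pp(a,s)\cap Q(s)$. The algorithm is shown in Figure \ref{f_alg}.

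\begin{figure}[ht]
\noindent\rule{\textwidth}{0.5pt}
\vspace{-3ex}
\begin{tabbing}
~~~ \= ~~~ \= ~~~ \= \kill
{\bf begin}\\
\> $\MM:=\emptyset$; nobody is approved;\\
\> {\bf while} some $(s,p)$ with $p\in Q(s)$ has $|\MM_p(s)|<c_p(s)$ and an unapproved applicant \{\\
\> \> $(s,p)$ approves the best unapproved applicant $a$ in its ranking;\\
\> \> {\bf if} $a$ is now eligible at $s$, and is unassigned or prefers $s$ to her school {\bf then}\\
\> \> \> move $a$ to $s$ and charge her to $(s,p)$, cancelling any earlier charge;\\
\> \}\\
{\bf end}
\end{tabbing}
\vspace{-3ex}
\noindent\rule{\textwidth}{0.5pt}
\caption{Algorithm Cutoff Descent}\label{f_alg}
\end{figure}

\begin{lema}\label{l_descent}
For an instance of $r$-{\sc flex}, Cutoff Descent finds in polynomial time an assignment that is stable after enlargement. Every assignee of $s$ is charged to $(s,p)$ for one of her subjects $p\in Q(s)$, and at most $c_p(s)$ assignees are charged to $(s,p)$.
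\end{lema}
\begin{proof}
Every iteration adds an approval, so the running time is polynomial. The applicants charged to $(s,p)$ belong to $\MM_p(s)$, and a new one is added only when $|\MM_p(s)|<c_p(s)$. This proves the bound on charges.

At all times each applicant is assigned to the best school at which she is eligible, if there is one. Suppose that $s$ rejects $a$ at the end. Then $a$ is unapproved by $(s,p)$ for some $p\in\pp(a,s)\cap Q(s)$. As the algorithm has stopped, $|\MM_p(s)|\ge c_p(s)$. All members of $\MM_p(s)$ are approved by $(s,p)$, so they are ranked above $a$. Hence $p$ closes $s$ to $a$, and Lemma \ref{l_close} applies.
\end{proof}

\begin{thm}\label{t_one}
For {\sc tap} and {\sc tap-ss} with three subjects, one can find in polynomial time capacities $\cc'$ with $c_p(s)\le c'_p(s)\le c_p(s)+\mu(s)$ and a matching that is stable for $\cc'$. In particular, $\EN(\beta)$ is solvable in polynomial time when $\beta\ge1$.
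\end{thm}
\begin{proof}
Let $Q(s)$ consist of two subjects with the smallest capacities $c_1\le c_2=\mu(s)$. This set meets every type. By Lemma \ref{l_descent} we get $|\MM(s)|\le c_1+c_2$, so every excess at $s$ is at most $c_2$.
\end{proof}

\section{PPAD-hardness below the thresholds}\label{s_hard}

\begin{thm}\label{t_hard}
For {\sc tap} with three subjects the following hold.
\begin{itemize}\itemsep0pt
\item[$(a)$] $\OB(\beta)$ is PPAD-complete for every fixed $\beta<1/2$, even if each applicant lists at most two schools.
\item[$(b)$] $\EN(\beta)$ is PPAD-complete for every fixed $\beta<1$.
\end{itemize}
Both statements hold even if the two smallest partial capacities of each school are equal, and all capacities and list lengths are bounded by a constant depending only on $\beta$.
\end{thm}

We reduce from {\sc pure-circuit}. An instance consists of nodes and gates, each node being the output of exactly one gate; cycles are allowed. The task is to give each node a value in $\{0,1,\bot\}$ subject to the following conditions.
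\begin{itemize}\itemsep0pt
\item A {\sc nor} gate has inputs $u,v$ and output $w$. If both inputs are $0$ then $w$ is $1$. If some input is $1$ then $w$ is $0$.
\item A {\sc purify} gate has input $u$ and outputs $v,w$. At least one output is in $\{0,1\}$. If $u$ is in $\{0,1\}$ then both outputs equal $u$.
\end{itemize}
Deligkas et al.\ \cite{DFHM22} proved that this problem is PPAD-complete. By copying nodes with {\sc purify} gates, we may assume that each node is an input of at most one gate \cite[Lemma 5]{Cs26}. As in \cite{Cs26}, a node is represented by a group of applicants, and its value depends on how many of them miss their first choice. The difficulty here is that extra posts can absorb nearly all the rejections that a gate should produce. We must restore them before the next gate.

\begin{proof}[Proof of Theorem \ref{t_hard}]
Membership in PPAD was noted in Section \ref{s_def}. Put $\theta=1/2$ in case $(a)$ and $\theta=1$ in case $(b)$, and let $\delta=\theta-\beta>0$. Increasing $\beta$ only makes the problem easier, so we may assume that $\delta\le1/4$.

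Every school that we construct has a \emph{size} $n$. Two of its subjects are \emph{scarce} and have capacity $n$. The third is \emph{free}: its capacity exceeds both $n$ and the number of applicants who list the school. Sizes are chosen so that $\beta n$ is an integer and at least $6$. By a \emph{solution} we mean an assignment that solves the problem under consideration. In every solution, a school of size $n$ has the following properties.
\begin{itemize}\itemsep0pt
\item[(P1)] Each scarce subject has load at most $(1+\beta)n<2n$.
\item[(P2)] If the school rejects $a$, then in some scarce subject of $a$ at least $n$ assignees are ranked above $a$. In case $(b)$ this subject can be chosen so that none of its assignees is ranked below $a$.
\end{itemize}

The \emph{own} applicants of a school are those who list it first, and its other applicants are its \emph{visitors}. Every school ranks its visitors above its own applicants. Orders that we do not specify are arbitrary, and applicants list no schools other than those mentioned. An applicant is \emph{displaced} if her first choice rejects her. She \emph{reaches} a school if she is assigned to it or rejected by it. So she reaches a later school on her list exactly when the preceding school rejects her.

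The main step is the following lemma. We call the structure that it provides a \emph{wire}.

\begin{lema}\label{l_wire}
There is an integer $N_0$, depending only on $\beta$ and the case, such that the following holds for every multiple $N$ of $N_0$. Let $G$ be a group of at most $N$ applicants of one type who so far list one school each. We can extend their lists and add schools and applicants, whose number is bounded in terms of $N$ and $\beta$, with a set $O$ of new applicants such that in every solution:
\begin{itemize}\itemsep0pt
\item[$(i)$] if no member of $G$ is displaced, then no member of $O$ is displaced;
\item[$(ii)$] if at least $\delta N$ members of $G$ are displaced, then at least $2N$ members of $O$ are displaced.
\end{itemize}
Each member of $O$ has type $IM$ and lists one school, at which $I$ is free. Properties $(i)$ and $(ii)$ persist if another school is appended to her list. In case $(a)$ all lists have length at most two.
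\end{lema}
\begin{proof}
We build a binary tree of groups of depth $\ell\ge3$, with root $G$ at level $0$. Each group $Z$ at a level $j<\ell$ receives one or more new schools, which its members list in a common order after their first choice. The scarce subjects of these schools are the two subjects of the type of $Z$. Such a school of size $n$ has $n$ own applicants of each of the other two types. The own applicants of all the schools of $Z$, divided by type, form the two children of $Z$.

Every group at level $\ell-3$ has a child whose type is not $FM$. Hence it has a grandchild of type $FM$, which has a child of type $IM$. Choose one such descendant for each group at level $\ell-3$, and let $O$ be the union of these $2^{\ell-3}$ groups. Subject $I$ is free at their first choices.

An own applicant of a new school of size $n$ has exactly one scarce subject there, and she shares it with $n-1$ other own applicants. If no visitor reaches the school, then she is not rejected, by (P2). Induction on the level proves $(i)$. It remains to choose the schools so that $(ii)$ holds.

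\smallskip
\emph{Case $(a)$.} A group $Z$ at level $j$ receives a single school, of size $n_j=(1-\beta)^j\delta N$. Suppose that at least $n_j$ members of $Z$ are displaced. The school either takes all of them or rejects one. By (P2) it takes at least $n_j$ of them in either event. These assignees use both scarce subjects. By (P1) the school then takes at most $\beta n_j$ members of each child of $Z$. So each child has at least $(1-\beta)n_j=n_{j+1}$ displaced members.

Under the hypothesis of $(ii)$, the number of displaced members of $O$ is therefore at least
$$2^{\ell-3}n_\ell=\big(2(1-\beta)\big)^{\ell}\,\delta N/8.$$
Since $\beta<1/2$, this is at least $2N$ for a suitable constant $\ell$. Choose $N_0$ so that all $n_j$ and $\beta n_j$ with $j\le\ell$ are integers and at least $6$.

\smallskip
\emph{Case $(b)$.} All new schools have the same size $n$, to be fixed below, and a group $Z$ receives $\lfloor|Z|/n\rfloor+1$ of them. Call one of these schools \emph{active} if at least $2n$ members of $Z$ reach it.

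By (P1), an active school rejects a member of $Z$. By (P1) and (P2), the number $t$ of members of $Z$ that it takes satisfies $n\le t\le(1+\beta)n$, and in one scarce subject it takes no own applicant. In the other scarce subject it takes at most $(1+\beta)n-t$ own applicants. Hence the number of own applicants that it rejects is at least
$$t+(1-\beta)n\ \ge\ \lambda t,\qquad\mbox{where }\lambda=\frac2{1+\beta}>1.$$
Moreover it rejects at least $(1-\beta)n\ge\delta t/2$ own applicants of each of the two types.

Let $z(Z)$ be the number of displaced members of $Z$. The schools of $Z$ cannot all be active, since together they would take more than $|Z|$ members of $Z$. The schools before the first inactive one take more than $z(Z)-2n$ members of $Z$. So the children $Z',Z''$ of $Z$ satisfy
$$z(Z')+z(Z'')\ge\lambda\big(z(Z)-2n\big),\qquad \min\{z(Z'),z(Z'')\}\ge\frac\delta2\big(z(Z)-2n\big).$$
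Apply the first inequality down to level $\ell-3$, and the second along the chosen paths to $O$. This gives
$$z(O)\ge\lambda^{\ell-3}(\delta/2)^3z(G)-Cn,$$
where $C$ is a positive integer that depends only on $\beta$ and $\ell$. Choose $\ell$ so that $\lambda^{\ell-3}(\delta/2)^3\delta\ge3$, and put $n=N/C$. Then $z(G)\ge\delta N$ implies $z(O)\ge2N$. Choose $N_0$ so that $n$ and $\beta n$ are integers and at least $6$.
\end{proof}

We now assemble the instance. Fix a multiple $N$ of $N_0$ such that $N/2$ and $\beta N$ are integers and at least $6$. Each gate has a school of size $N$ with scarce subjects $F$ and $I$. Its own applicants are given in Figure \ref{f_gates}; in particular, there is a group $G_v$ for each node $v$. If $v$ is an input of a gate, we attach a wire to $G_v$ and append the school of that gate to the lists of the wire's set $O$. Thus all visitors of gate schools have type $IM$. The instance has linear size and meets the restrictions in the theorem.

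\begin{figure}[ht]
\begin{center}
\begin{tabular}{llll}
gate & own applicants, best group first & number & type\\
\hline
{\sc purify} with outputs $v,w$ & $G_v$ & $N/2$ & $IM$\\
 & $G_w$ & $N/2$ & $IM$\\
\hline
{\sc nor} with output $w$ & $B_w$ & $N$ & $FI$\\
 & $G_w$ & $\theta N$ & $FM$\\
\hline
\end{tabular}
\end{center}
\caption{The gate schools in the proof of Theorem \ref{t_hard}}\label{f_gates}
\end{figure}

Given a solution, let node $v$ have value $0$ if no member of $G_v$ is displaced, value $1$ if at least $\delta N$ members are displaced, and value $\bot$ otherwise. By Lemma \ref{l_wire}, no visitor reaches a gate school if all inputs of the gate are $0$, and at least $2N$ visitors reach it if some input is $1$.

Put $\kappa=\beta N$ in case $(a)$ and $\kappa=0$ in case $(b)$. In both cases
\begin{equation}\label{e_kappa}
N/2-\kappa\ge\delta N\qquad\mbox{and}\qquad\kappa+\theta N\le N.
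\end{equation}
By (P1) and (P2), a gate school that rejects an applicant of type $IM$ takes at most $\kappa$ lower-ranked applicants with subject $I$. If some input is $1$, then the school rejects a visitor, so it takes at most $\kappa$ own applicants with subject $I$.

Consider a {\sc purify} gate. If its input is $0$, then only $N$ applicants reach the school. None is rejected, by (P2), so both outputs are $0$. If its input is $1$, then each of $G_v$ and $G_w$ has at least $N/2-\kappa$ displaced members, so both outputs are $1$ by (\ref{e_kappa}). Finally, whatever the input, if $v$ is not $0$ then a member of $G_v$ is rejected. The school then takes at most $\kappa$ members of $G_w$, so $w$ is $1$. Hence some output is in $\{0,1\}$.

Consider a {\sc nor} gate. If both inputs are $0$, then the members of $B_w$ are the best $N$ applicants who reach the school. By (P2) it takes them all. By (P1) for subject $F$, it takes at most $\beta N$ members of $G_w$. So at least $(\theta-\beta)N=\delta N$ of them are displaced, and $w$ is $1$. If some input is $1$, then the school takes at most $\kappa$ members of $B_w$. By (\ref{e_kappa}), every member of $G_w$ has fewer than $N$ assignees above her in $F$, her only scarce subject. So she is not rejected, and $w$ is $0$.

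Thus every solution yields a solution of the {\sc pure-circuit} instance.
\end{proof}

The two thresholds are the values of $\beta$ at which the gains of the wires, $2(1-\beta)$ and $2/(1+\beta)$, fall to $1$. Since $N$ may be taken as large as we wish, the theorem also holds with any larger constant in place of $6$.

\section{Subject-specific master lists}\label{s_master}

A master list of applicants makes {\sc tap} easy without any extra posts \cite{CFMM}. With a separate master list for each subject, both lower bounds hold in full.

\begin{thm}\label{t_master}
Both parts of Theorem \ref{t_hard} hold for {\sc tap-ss} with three subjects, even if the schools' rankings are derived from one master list for each subject.
\end{thm}
\begin{proof}
Properties (P1) and (P2) hold in {\sc tap-ss}. The proof of Theorem \ref{t_hard} uses rankings only in scarce subjects. There it needs only that visitors precede own applicants, and that the groups of a gate school appear in the order of Figure \ref{f_gates}.

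Order all applicants as follows. First come the groups $B_w$. Next come the groups $G_v$, with the upper group of each {\sc purify} gate before its lower group. Last come the remaining groups of all wires, by increasing level. This order induces the master lists for $F$ and $M$. The master list for $I$ is obtained in the same way after moving the sets $O$ of all wires to the front.

At a gate school the only scarce subject of the visitors is $I$, where they come first, and the own groups are in the required order. At a school of a wire the visitors have a lower level than the own applicants. A member of a set $O$ lists only one such school, and $I$ is free there. So moving the sets $O$ affects no scarce subject of these schools, and the proof applies unchanged.
\end{proof}

Together with Theorem \ref{t_one}, this determines the enlargement threshold for {\sc tap-ss}. For overbooking in {\sc tap-ss} we only know that the threshold lies between $1/2$ and $1$. For the upper bound, run deferred acceptance separately for each type. Each school uses the smaller of the two relevant capacities as its quota, together with the ranking of the corresponding subject. The outcome is unblocked, and each load is at most twice the capacity.

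\section{Almost stable matchings without extra posts}\label{s_most}

If no posts can be added, we may relax stability instead. Minimizing the number of blocking pairs is very hard to approximate \cite{CFMM}. Our results give a tight answer for another measure, which asks how well each rejection is justified. Call a matching \emph{$\alpha$-stable} if, whenever $s$ rejects $a$, there is a subject $p$ of $a$ in which at least $\lfloor\alpha c_p(s)\rfloor$ assignees of $s$ are ranked above $a$. The $1$-stable matchings are the stable ones.

\begin{cor}
For {\sc tap} with three subjects, a strategy-proof polynomial-time mechanism finds a $2/3$-stable matching. For every fixed rational $\alpha$ with $2/3<\alpha<1$, each instance whose partial capacities are all at least $6/(1-\alpha)$ has an $\alpha$-stable matching, but finding one in such instances is PPAD-complete.
\end{cor}
\begin{proof}
Apply Theorem \ref{t_half} with capacities $\lfloor2c_p(s)/3\rfloor$. The loads are at most $\lceil\frac32\lfloor2c_p(s)/3\rfloor\rceil\le c_p(s)$, which proves the first claim. Existence and membership in PPAD follow from Lemma \ref{l_exist} with capacities $\lfloor\alpha c_p(s)\rfloor$, since $\alpha c_p(s)+6\le c_p(s)$.

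For hardness, choose a rational $\beta\in[1/4,1/2)$ with $\alpha(1+\beta)\ge1$. Take an instance from the proof of Theorem \ref{t_hard}$(a)$, with capacities $\cc$ chosen so that all $c_p(s)$ are at least $6/(1-\alpha)$ and all $\beta c_p(s)$ are integers. An $\alpha$-stable matching for the capacities $(1+\beta)\cc$ solves $\OB(\beta)$ for $\cc$.
\end{proof}

\section{Applications that name their subjects}\label{s_flex}

We now allow any number of subjects and work in $r$-{\sc flex}. For $r=2$ this describes teachers with several qualifications who apply to each school for one or two of them. Here a school may distribute its extra posts freely, and we limit only the growth of its total capacity $\|\cc(s)\|=\sum_pc_p(s)$.

For a fixed rational $K\ge1$, the problem $\TO(K)$ asks for an assignment that is stable after enlargement and satisfies
\begin{equation}\label{e_total}
\sum_{p\in P}e_p(s)\le\max\big\{(K-1)\|\cc(s)\|,\ (4r-2)|P|\big\}\qquad\mbox{for all }s.
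\end{equation}
As before, the second term only ensures that a solution exists.

\begin{thm}\label{t_flex}
Fix $r\ge2$. For every instance of $r$-{\sc flex} one can find in polynomial time capacities $\cc'\ge\cc$ with $\|\cc'(s)\|\le r\|\cc(s)\|$ for all $s$, and a matching that is stable for $\cc'$. For every fixed $K<r$, the problem $\TO(K)$ is PPAD-complete, even if each school has a single ranking and the number of subjects is a constant depending on $r$ and $K$.
\end{thm}
\begin{proof}
Run Cutoff Descent with $Q(s)=P$. By Lemma \ref{l_descent}, $|\MM(s)|\le\|\cc(s)\|$, and $e_p(s)$ is at most the number of members of $\MM_p(s)$ who are not charged to $(s,p)$. Each assignee is counted in this way for at most $r-1$ subjects. So the total excess at $s$ is at most $(r-1)\|\cc(s)\|$, which proves the first claim.

Membership of $\TO(K)$ in PPAD follows from Lemma \ref{l_exist}. For hardness we may assume that $1<K<r$. We use the scheme and terminology of Section \ref{s_hard}, with new gates and wires. A subject that we do not mention at a school has capacity zero there, and nobody names it there. All positive capacities will be large enough for the first term in (\ref{e_total}) to be the maximum. In every solution the loads of $s$ then sum to at most $K\|\cc(s)\|$, and every rejection is explained by a closing subject.

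\smallskip
\emph{Gates.} Choose a rational $\delta\in(0,1/2]$ with $K(1+(r-1)\delta)<r$. A gate school has capacity $N$ in subject $0$ and capacity $\delta N$ in each of the subjects $1,\dots,r-1$. Its loads therefore sum to less than $rN$. Its visitors name only subject $0$. If $rN$ visitors reach it, then one is rejected, so it takes no own applicant who names $0$.

Node values are read from the groups $G_v$ as before. The wires constructed below send no visitors for value $0$, and at least $rN$ visitors for value $1$.

A {\sc purify} school ranks $G_v$ above $G_w$. Each group has $\delta N$ applicants, who name only subject $0$. If the input is $0$, then at most $N$ applicants reach the school and none is rejected. If the input is $1$, then both groups are rejected entirely. Whatever the input, if a member of $G_v$ is rejected then so is all of $G_w$. So the gate is satisfied.

A {\sc nor} school ranks $B_w$ above $G_w$. The group $B_w$ has $N$ applicants, who name all of $0,\dots,r-1$. For each $i\in\{1,\dots,r-1\}$, the group $G_w$ has $\delta N$ applicants who name only $i$. Suppose that both inputs are $0$. Taking all of $B_w$ would give total load at least $rN$, so some member of $B_w$ is rejected. Subject $0$ then has load less than $N$, so she is closed out by a subject $i\ge1$. All $\delta N$ members of $G_w$ who name $i$ are rejected, and $w$ is $1$. If instead some input is $1$, then the school takes nobody from $B_w$. A member of $G_w$ then has fewer than $\delta N$ other assignees in her subject, so she is not rejected, and $w$ is $0$.

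\smallskip
\emph{Wires.} Choose $k>r$ so large that
$$\lambda=\frac{r(k-r+1)}{Kk}>1,$$
and let $P=\{0,\dots,k-1\}$. Call the $r$-element subsets of $P$ \emph{labels}, and let $b=\binom kr$. The construction has integer parameters $\ell$, $D$ and $n$, where $n$ divides $\delta N$. Every school of a wire has capacity $n$ in each subject. For each subject it has $n$ own applicants, who name only that subject there.

Put $Z_0=G_v$. For $0\le j<\ell$, the group $Z_j$ receives $L_j=|Z_j|/n+D$ new schools, which its members list in a common order after their first choice. They name a label at each of these schools, in such a way that each of the $b^{L_j}$ sequences of labels is used by equally many members of $Z_j$. The own applicants of these schools form $Z_{j+1}$. The members of $Z_\ell$ list the school of the gate that reads $v$ as their second choice.

Let $z_j$ be the number of displaced members of $Z_j$. If $z_j=0$, then each subject of each school of $Z_j$ is named by only $n$ applicants who reach it, so $z_{j+1}=0$. Hence value $0$ sends no visitors.

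Call a school of $Z_j$ \emph{active} if, for every label, more than $kn$ visitors reach it and name that label. Any school of $Z_j$ takes $t\le Kkn/r<kn$ visitors. So an active school rejects a visitor of every label, and every label contains a subject that closes the school to some visitor. There are thus at least $k-r+1$ such subjects. Each of them has at least $n$ assignees, all visitors. Consequently an active school takes at least $n$ visitors, and rejects at least $(k-r+1)n\ge\lambda t$ own applicants.

It follows that at most $|Z_j|/n$ schools of $Z_j$ are active, so at least $D$ are inactive. For each of the first $D$ inactive schools, mark a label that is named there by at most $kn$ of the visitors who reach it. An applicant who reaches the $D$th inactive school reaches all these $D$ schools. At most $Dkn$ such applicants name the marked label at one of them. Exactly $(1-1/b)^D|Z_j|$ members of $Z_j$ avoid all $D$ marked labels. Finally, the inactive schools before the $D$th take at most $Dkn$ visitors. All the remaining displaced members of $Z_j$ are taken by active schools, so
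\begin{equation}\label{e_rec}
z_{j+1}\ge\lambda\big(z_j-2Dkn-(1-1/b)^D|Z_j|\big).
\end{equation}

We have $\delta N\le|Z_0|\le rN$ and $|Z_{j+1}|=k(|Z_j|+Dn)$. If $Dn\le\delta N$, then $|Z_j|\le(2k)^jrN$, and (\ref{e_rec}) gives
$$z_\ell\ge\lambda^\ell z_0-\ell\lambda^\ell(1-1/b)^D(2k)^\ell rN-2\ell\lambda^\ell Dkn.$$
We fix the parameters in the following order. Choose $\ell$ with $\lambda^\ell\delta\ge r+1$. Choose $D$ so that the first subtracted term is at most $N/2$. Choose the integer $N/n$ so that $\delta N/n$ is an integer, $Dn\le\delta N$, and the second subtracted term is at most $N/2$. The numbers $L_j$ are now determined, for both kinds of gate. Finally choose a large $n$ that is divisible by all the numbers $b^{L_j}$, so that the labels can be distributed as required.

Now $z_0\ge\delta N$ implies $z_\ell\ge rN$. All parameters depend only on $r$ and $K$, so the reduction is polynomial.
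\end{proof}

\section{Conclusion}\label{s_concl}

For three subjects we have found the amount of extra capacity at which stable assignment of teachers becomes tractable, assuming that PPAD-complete problems have no polynomial-time algorithm. With overbooking in {\sc tap} it is one half of each capacity, and at that point strategy-proofness costs nothing further. With enlargement it is the middle capacity of the school, under both stability definitions of \cite{CFMM}. Mere existence needs only a constant number of posts in either case.

Two cases are not settled here. The overbooking threshold for {\sc tap-ss} with three subjects is only known to lie between $1/2$ and $1$. Also, we have no exact threshold for four or more subjects when each teacher has a fixed type. The lower bound for overbooking carries over to that setting, but the matroid of Theorem \ref{t_half} relies on there being three types. The hardness proof of Theorem \ref{t_flex} does not apply either, because it uses applicants who name different subjects at different schools.

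\end{document}
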